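# How Many Singular Values Can an Oscillation Move? Rank Collapse and Rank Growth in Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear network with a zero last layer and hidden layers $\alpha\mathbf I$, trained on a rank-one target. All but one of the singular values of each hidden layer are known to stay at $\alpha$ in two cases: for whitened data at any learning rate, and for any data under gradient flow. We determine how much of this survives in two-layer networks when the data are nearly white and gradient descent oscillates on a stable cycle beyond the edge of stability. Our results hold for most small $\alpha$, in the sense of logarithmic density. For period two, the residual singular values stay close to $\alpha$ forever. For period $p$, at most $p-2$ of them grow or decay exponentially while they are small, and this bound is attained for every $p$. In every dimension, we construct open sets of instances, with covariance arbitrarily close to the identity, on which the hidden layer collapses to rank one. On other such sets it becomes and remains full rank, with every singular value bounded below independently of $\alpha$.

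## 1 Introduction

Gradient descent (GD) with a large learning rate often operates at the edge of stability, where the training loss oscillates [3]. The work [1] explains these oscillations through a minimal invariant subspace. For deep matrix factorization with a rank-$r$ target and a zero last layer, its Theorem 1 shows that only $r$ singular values of each layer ever change. In the hidden layers, the other $d-r$ stay at the initialization scale $\alpha$, whatever the learning rate.

That theorem concerns whitened data, but there is good reason to expect more. Under gradient flow, a conservation law gives the same conclusion about singular values for every data covariance [5, 6]. Neither a large learning rate nor anisotropy can move the residual singular values alone. We show that together they can, however slight the anisotropy, and that the period of the oscillation limits how many move.

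**Our Contributions.** For two layers, a rank-one target, nearly white data, and most small $\alpha$, we prove the following.

- **Robustness at Period Two.** Throughout the stable period-two window, the residual singular values keep their initial value for all time, up to a small relative error (Theorem 1).
- **A Sharp Bound for Every Period.** On a stable cycle of period $p$, at most $p-2$ residual singular values have a nonzero exponential rate. For every $p\ge3$ and $d\ge 2$, there are instances where exactly $\min\{p-2,d-1\}$ do (Theorems 1 and 2).
- **Rank Collapse and Rank Growth.** Suitable cycles send all residual singular values to zero. Others permanently raise all of them to a level independent of $\alpha$, which removes the low-rank bias of small initialization (Theorem 3).

**Related Works.** The closest results are the invariance theorems for whitened data in [1, 2, 4]. The zero-layer initialization also appears in [6, 7]. Period-two orbits are studied in [2, 8, 11], and chaotic dynamics in [9]. Hofmann [10] finds the threshold at which a two-cycle destabilizes the alignment of two learned modes, whereas we study directions in which there is nothing to learn. The breaking of the matrix conservation law at the edge of stability is examined in [12]. Gradient noise is known to reduce rank [13, 14]. Our dynamics are deterministic and can also increase it. Analyzing an invariant subspace through its transverse multipliers is a standard idea in dynamical systems [15].

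**Notation and Organization.** We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|$ for the Euclidean or spectral norm. A prime denotes the next iterate. Section 2 introduces the model and Section 3 states the results. Complete proofs are in Appendix A.

## 2 Background

### 2.1 Matrix Factorization with Correlated Data

For $d\ge2$ and a data covariance $\mathbf S\succ0$, we run GD with learning rate $\eta$ on

$$f=\tfrac12\|(\mathbf W_2\mathbf W_1-\mathbf M^\star)\mathbf S^{1/2}\|_{\mathsf F}^2,\qquad \mathbf W_2(0)=\mathbf 0,\quad \mathbf W_1(0)=\alpha\mathbf I_d. \tag{1}$$

The case $\mathbf S=\mathbf I$ is the two-layer model of [1]. The target has rank one, so we may take $\mathbf M^\star=\mathbf e_1\mathbf m^\top$. Multiplying the weights by $\sqrt\eta$ and the target by $\eta$ reduces to $\eta=1$, which we assume from now on. The norm $\|\mathbf m\|$ then plays the role of the learning rate.

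We call $(\mathbf S,\mathbf m)$ an *instance*, and $\sigma_2(\mathbf W_1),\dots,\sigma_d(\mathbf W_1)$ the *residual singular values*. Only the first row of $\mathbf W_2$ ever becomes nonzero. Gradient flow conserves $\mathbf W_1\mathbf W_1^\top-\mathbf W_2^\top\mathbf W_2=\alpha^2\mathbf I$, so it keeps the residual singular values at $\alpha$ on every instance.

### 2.2 Stable Cycles beyond the Edge of Stability

An instance is *aligned* if $\mathbf S=\operatorname{diag}(1,\mathbf\Lambda)$ and $\mathbf m=a\mathbf e_1$, where $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{d-1})$. On an aligned instance, balanced weights $\mathbf W_1=\mathbf W_2=x\,\mathbf e_1\mathbf e_1^\top$ follow the cubic map

$$x'=\varphi(x)=x(A-x^2)=(1-r)x,\qquad A=1+a,\quad r=x^2-a.$$

The edge of stability is $a=1$.

**Definition 1** (Stable Cycle). *Let $1<a<2$. An orbit $(x_t)$ of $\varphi$ with minimal period $p\ge2$ is stable for $\mathbf\Lambda$ if the following products over one period have modulus less than one:*

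$$\prod_t(A-3x_t^2),\qquad \prod_t(1+r_t),\qquad \prod_t(1-\lambda_ix_t^2)\quad(1\le i\le d-1). \tag{2}$$

These are the multipliers of the amplitude, the imbalance between layers, and the misalignment in a network of width one. The positive two-cycle satisfies $x_0x_1=1$ and $x_0^2+x_1^2=A$. For $\mathbf\Lambda=\mathbf I$ its multipliers are $9-2A^2$, $3-2a$ and $1-a$. It is therefore stable exactly when $1<a<\sqrt5-1$.

**Definition 2** (Logarithmic Density). *The logarithmic density of $\mathcal A\subset(0,1)$ is $\liminf_{s\to0}\frac1{\log(1/s)}\int_{\mathcal A\cap(s,1)}d\alpha/\alpha$.*

## 3 Theoretical Results

### 3.1 The Period Limits the Number of Moving Singular Values

**Theorem 1** (Residual Rates). *Fix an aligned instance, a stable cycle of period $p$, and $\gamma\in(0,1)$. Every sufficiently close instance has rates $\chi_1\ge\dots\ge\chi_{d-1}$ and a set $\mathcal A$ of logarithmic density at least $1-\gamma$ with the following properties.*

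1. *For each $\delta>0$ there are $c,C>0$ such that every $\alpha\in\mathcal A\cap(0,c)$ has a time $t_\alpha=O(\log(1/\alpha))$ for which*
$$C^{-1}\alpha e^{(\chi_j-\delta)t}\le\sigma_{j+1}(\mathbf W_1(t_\alpha+t))\le C\alpha e^{(\chi_j+\delta)t}\qquad(1\le j\le d-1)$$
*whenever $t\ge0$ and $\alpha e^{(\chi_1+\delta)t}\le c$. At these times $\mathbf W_2\mathbf W_1$ is within $\gamma$ of $x_t^2\mathbf e_1\mathbf e_1^\top$.*
2. *At most $p-2$ of the rates are nonzero.*
3. *If $p=2$, then $|\sigma_j(\mathbf W_1(t))-\alpha|\le\gamma\alpha$ for all $j\ge2$, all $t\ge0$, and all small $\alpha\in\mathcal A$.*

**Theorem 2** (Sharpness). *For every $p\ge3$, $d\ge2$ and $\gamma\in(0,1)$, there is a nonempty open set of instances with $\|\mathbf S-\mathbf I\|\le\gamma$ to which Theorem 1 applies with period $p$ and exactly $\min\{p-2,d-1\}$ nonzero rates.*

**Remarks.** The count has a simple origin. The updates along a cycle sum to zero, so the gradients span at most $p-1$ input directions. One direction accounts for the balancing of the two layers discussed in [1]. The other $p-2$ can act on residual singular values. Hence two, the period analyzed in [1], is the only period for which their invariance is always robust to anisotropy.

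As an illustration, take $d=2$, $\mathbf S=\left[\begin{smallmatrix}1&\varepsilon\\ \varepsilon&1\end{smallmatrix}\right]$ and $\mathbf S\mathbf m=a\mathbf e_1$ with $a\approx1.4532$. The stable three-cycle is approximately $(0.904,1.479,0.393)$. Evaluating formula (9) below numerically gives $\chi_1\approx-0.19\,\varepsilon^2$ for small $\varepsilon$. No proof uses this evaluation.

### 3.2 Rank Collapse and Rank Growth

Theorem 2 does not specify the signs of the rates. With longer cycles we can choose them, and we can also follow the growth past saturation.

**Theorem 3** (Rank Collapse and Rank Growth). *Let $d\ge2$ and $\gamma\in(0,1)$. Each of the following occurs on a nonempty open set of instances with $\|\mathbf S-\mathbf I\|\le\gamma$ to which Theorem 1 applies.*

1. *Given nonzero numbers $\tau_1\ge\dots\ge\tau_{d-1}$, a positive multiple of $(\chi_j)$ is within $\gamma$ of $(\tau_j)$ in every coordinate. In particular, when all $\tau_j=-1$, all residual singular values tend to zero exponentially for all small $\alpha\in\mathcal A$.*
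2. *There is $c>0$ such that, for all small $\alpha\in\mathcal A$, the weights stay bounded and*
$$\liminf_{t\to\infty}\sigma_d(\mathbf W_1(t))\ge c.$$
*Moreover, $\mathbf W_2\mathbf W_1$ is within $\gamma$ of $x_t^2\mathbf e_1\mathbf e_1^\top$ at time $t_\alpha+t$, for every $t\ge0$.*

**Sketch of the Proof.** Near the cycle, the network consists of one active neuron and $d-1$ dormant ones. The Gram matrix of the dormant neurons obeys an exact Riccati recursion. When an overshoot sends the active neuron close to zero, that recursion receives a dominant rank-one contribution. Its sign depends on which side of zero the neuron lands on, and its direction depends on the preceding iterates. We build a stable cycle whose overshoots add up to approximately any prescribed invertible diagonal matrix. Negative entries give collapse. Positive entries give growth, which the quadratic term of the recursion stops at a level independent of $\alpha$.

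**Remarks.** In both the collapsing and the full-rank examples, the end-to-end matrix stays close to a rank-one periodic orbit of the whitened problem. A low-dimensional oscillation of the predictor therefore does not imply low-dimensional motion of the weights. The effect is slow, since the rates are quadratic in the misalignment between target and covariance. The learning-rate windows in our constructions are narrow, and $c$ depends on the instance.

## 4 Conclusion

For two-layer networks with a rank-one target, the invariance of residual singular values in [1] extends approximately to nearly white data at period two. It can fail at every higher period, in up to $p-2$ directions, and the hidden layer can end at either rank one or full rank. Greater depth, higher target rank, and chaotic oscillations remain open.

## Appendix A: Deferred Proofs

The odd map $\varphi$ has critical points $\pm x_c$, critical values $\pm v$, and fixed points $0,\pm x_*$, where

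$$x_c=\sqrt{A/3},\qquad v=2Ax_c/3,\qquad x_*=\sqrt a.$$

Let $\psi_-,\psi_0,\psi_+$ be its inverse branches, with values in $(-\infty,-x_c]$, $[-x_c,x_c]$ and $[x_c,\infty)$ respectively.

Neuron $i$ is $\mathbf z_i=(w_i,\mathbf u_i)\in\mathbb R^{1+d}$, where $w_i=(\mathbf W_2)_{1i}$ and $\mathbf u_i$ is row $i$ of $\mathbf W_1$. With $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_d]$, GD reads

$$\mathbf Z'=\mathbf T\mathbf Z,\qquad \mathbf T=\begin{bmatrix}1&-\mathbf g^\top\\-\mathbf g&\mathbf I\end{bmatrix},\qquad \mathbf g=\mathbf S\Big(\sum_iw_i\mathbf u_i-\mathbf m\Big). \tag{3}$$

Multiplying $\mathbf Z$ on the right by an orthogonal matrix commutes with (3). It also preserves $\mathbf W_2\mathbf W_1$ and the singular values of $\mathbf W_1$. We use such changes of hidden basis freely.

### A.1 Escape from the Origin

**Lemma 1.** *Fix an aligned instance, a stable cycle, and $\gamma,\delta_0>0$. Every sufficiently close instance has a set $\mathcal A$ of logarithmic density at least $1-\gamma$ such that each $\alpha\in\mathcal A$ has a time $t_\alpha=O(\log(1/\alpha))$ with these properties:*

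- *Up to time $t_\alpha$, the residual singular values are within $\delta_0\alpha$ of $\alpha$.*
- *At time $t_\alpha$, in a suitable hidden basis, $\|\mathbf z_1-x_0(1,\mathbf e_1)\|\le\delta_0$ and $\|\mathbf z_i/\alpha-(0,\mathbf e_i)\|\le\delta_0$ for $i\ge2$.*

*Proof.* The map $\varphi$ preserves $[-v,v]$ and has negative Schwarzian derivative. We use two classical facts about such maps [16, Chapters II and III]. Every non-repelling cycle attracts a critical point or an endpoint. If all critical points and endpoints converge to hyperbolic attracting cycles, then so does Lebesgue-almost every point.

Here the endpoints are critical values and $\varphi$ is odd. Hence almost every point converges to the given cycle or to its negative. These two cycles differ only by the sign of a hidden basis vector.

The Poincaré function $\Psi(s)=\lim_n\varphi^n(sA^{-n})$ is analytic, with $\Psi(As)=\varphi(\Psi(s))$ and $\Psi(s)=s+O(s^3)$. Choose a compact $\mathcal K\subset(1,A)$ with $\int_{\mathcal K}ds/s\ge(1-\gamma/2)\log A$ such that $\Psi(\mathcal K)$ lies in the two basins. Put $\mu=1+\|\mathbf S\mathbf m\|$ and

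$$\mathcal A=\{2s\mu^{-n}:s\in\mathcal K,\ n\ge n_0\}.$$

This set has the required density when $\mu$ is close to $A$.

Choose the hidden basis so that $\mathbf z_i(0)=\alpha(0,\mathbf v_i)$, where $(\mathbf v_i)$ is orthonormal, close to $(\mathbf e_i)$, and $\mathbf v_1=\mathbf S\mathbf m/\|\mathbf S\mathbf m\|$. At $\mathbf Z=\mathbf 0$, the matrix $\mathbf T$ has eigenvalues $\mu$ and $2-\mu$ on $(1,\pm\mathbf v_1)$. It fixes $(0,\mathbf v_i)$ for $i\ge2$. Elsewhere it differs from this matrix by $O(\|\mathbf Z\|^2)$.

For a large constant $k_0$ and $t\le n-k_0$, induction gives $\|\mathbf Z(t)\|=O(\mu^{t-n})$. Variation of constants then gives

$$\begin{aligned}\mathbf z_1(t)&=\tfrac\alpha2\big[\mu^t(1,\mathbf v_1)-(2-\mu)^t(1,-\mathbf v_1)\big]+O(\mu^{3(t-n)}),\\ \mathbf z_i(t)/\alpha&=(0,\mathbf v_i)+O(\mu^{2(t-n)})\qquad(i\ge2).\end{aligned} \tag{4}$$

Let the instance tend to the aligned one, let $n\to\infty$, and let $s$ converge. Every subsequential limit of $(\mathbf z_1(n+k),\mathbf z_i(n+k)/\alpha)_{k\in\mathbb Z}$ solves (3) on the aligned instance, with only $\mathbf z_1$ contributing to $\mathbf g$. Another such solution is $\big(\Psi(sA^k)(1,\mathbf e_1),\ (0,\mathbf e_i)\big)$.

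By (4), the two solutions differ by $O(A^{-2k})$ at time $-k$. Differences in $\mathbf z_1$ are amplified by at most $O(A^k)$ up to time zero, so the first components coincide. The same argument then applies to the linear equations for the other components. Thus convergence holds for each fixed $k$, uniformly in $s\in\mathcal K$. Taking $k$ large, and waiting at most $p$ further steps, proves the second property.

Finally, $(\mu^t+(2-\mu)^t)/2\ge1$ and $\Psi(sA^k)\ne0$. Use (4) for early times and the convergence for the remaining bounded number of steps. Up to time $t_\alpha$, this shows that $\mathbf u_1$ has direction close to $\pm\mathbf e_1$ and length at least $(1-o(1))\alpha$, while $\mathbf u_i/\alpha$ is close to $\mathbf e_i$ for $i\ge2$. The first property follows. □

### A.2 Proof of Theorem 1

**An exact reduction.** Write $\mathbf u=(u_1,\mathbf y)$ and $\mathbf g=(g_1,\mathbf g_\perp)$. Put $\xi=(w+u_1)/2$ and $\varrho=(w-u_1)/2$. One GD step sends a neuron to

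$$\tilde\xi=(1-g_1)\xi-\tfrac12\mathbf g_\perp^\top\mathbf y,\qquad \tilde\varrho=(1+g_1)\varrho-\tfrac12\mathbf g_\perp^\top\mathbf y,\qquad \tilde{\mathbf y}=\mathbf y-(\xi+\varrho)\mathbf g_\perp .$$

Choose the hidden basis so that only the first neuron has $\xi\neq0$. In these coordinates,

$$\mathbf Z=\begin{bmatrix}\xi&\mathbf 0\\ \varrho&\boldsymbol\vartheta^\top\mathbf Y\\ \mathbf y&\mathbf Y\end{bmatrix},\qquad \mathbf N=\mathbf Y\mathbf Y^\top,\qquad \sum_iw_i\mathbf u_i=\begin{bmatrix}\xi^2-\varrho^2-\boldsymbol\vartheta^\top\mathbf N\boldsymbol\vartheta\\(\xi+\varrho)\mathbf y+\mathbf N\boldsymbol\vartheta\end{bmatrix}.$$

Write $\omega=(\xi,\varrho,\mathbf y,\boldsymbol\vartheta)$ and count time from $t_\alpha$. Lemma 1 gives $\omega_0=(x_0,0,\mathbf 0,\mathbf 0)+O(\delta_0)$ and $\mathbf Y_0=\alpha(\mathbf I+O(\delta_0))$. With tildes referring to the first neuron, define

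$$\mathbf j=\frac{\mathbf g_\perp}{2\tilde\xi},\quad \mathbf H=\mathbf I-\mathbf g_\perp\boldsymbol\vartheta^\top+\tilde{\mathbf y}\mathbf j^\top,\quad \tilde{\boldsymbol\vartheta}=(1+g_1)\boldsymbol\vartheta-\tfrac12\mathbf g_\perp,\quad \Delta=\sqrt{1+\mathbf j^\top\mathbf N\mathbf j}.$$

After a step, the first row of $\mathbf Z$ is $\tilde\xi(1,-\mathbf k^\top)$, where $\mathbf k=\mathbf Y^\top\mathbf j$. We restore its form using the orthogonal matrix with first column $(1,-\mathbf k)/\Delta$ and remaining columns $\left[\begin{smallmatrix}\mathbf k^\top\\ \mathbf I\end{smallmatrix}\right](\mathbf I+\mathbf k\mathbf k^\top)^{-1/2}$. This gives an analytic map $\omega'=F(\omega,\mathbf N)$, namely

$$\xi'=\Delta\tilde\xi,\quad \varrho'=\frac{\tilde\varrho-\tilde{\boldsymbol\vartheta}^\top\mathbf N\mathbf j}{\Delta},\quad \mathbf y'=\frac{\tilde{\mathbf y}-(\mathbf I-\mathbf g_\perp\boldsymbol\vartheta^\top)\mathbf N\mathbf j}{\Delta},\quad \boldsymbol\vartheta'=\mathbf H^{-\top}(\tilde{\boldsymbol\vartheta}+\tilde\varrho\,\mathbf j), \tag{5}$$

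together with

$$\mathbf Y'=\mathbf H\Big(\mathbf I-\frac{\mathbf N\mathbf j\mathbf j^\top}{\Delta(1+\Delta)}\Big)\mathbf Y,\qquad (\mathbf N')^{-1}=\mathbf H^{-\top}(\mathbf N^{-1}+\mathbf j\mathbf j^\top)\mathbf H^{-1}. \tag{6}$$

When $\omega$ is close to $(x_t,0,\mathbf 0,\mathbf 0)$, the matrix $\mathbf W_1^\top$ equals a near-identity matrix times $\operatorname{diag}(x_t,\mathbf Y)$. It therefore suffices to track the singular values of $\mathbf Y$.

On the aligned instance, $(x_t,0,\mathbf 0,\mathbf 0)$ is a cycle of $F(\cdot,\mathbf N)$ for every $\mathbf N$, with $\mathbf H=\mathbf I$ and $\mathbf j=\mathbf 0$. For $\mathbf N=\mathbf 0$ its linearization is triangular, with the multipliers (2). Nearby instances thus have a uniformly attracting cycle $\omega_t^*$ of $F(\cdot,\mathbf 0)$. Let $\mathcal H=\mathbf H_{p-1}\cdots\mathbf H_0$ along this cycle. Define the rates by letting $e^{p\chi_j}$ be the moduli of the eigenvalues of $\mathcal H$.

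**Part 1.** Put $e_t=\|\omega_t-\omega_t^*\|$. For small $\delta_0$ and some $\theta<1$, as long as $\mathbf N$ stays small,

$$e_t\le C\theta^t\delta_0+C\max_{s<t}\|\mathbf N_s\|.$$

By (6), $\mathbf Y_{(n+1)p}=(\mathcal H+\mathbf E_n)\mathbf Y_{np}$, and all one-step factors are close to $\mathbf I$. After a bounded number of periods, $\|\mathbf E_n\|$ is below any prescribed threshold, provided that $\|\mathbf Y\|$ stays below a suitable constant.

Suppose $\mathcal H$ has $k$ eigenvalues of modulus above $\rho$ and none of modulus $\rho$. Use adapted Euclidean norms on the two spectral subspaces $V_\pm$, and set $q(\mathbf v)=|\mathbf v_+|^2-|\mathbf v_-|^2$. Then $q((\mathcal H+\mathbf E)\mathbf v)\ge\rho^2q(\mathbf v)$ for all small $\mathbf E$. For a product $\mathbf P$ of $n$ such factors, apply the iterated inequality on $V_+$ and on $\mathbf P^{-1}V_-$. This gives

$$\sigma_k(\mathbf P)\ge C^{-1}\rho^n,\qquad \sigma_{k+1}(\mathbf P)\le C\rho^n.$$

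Take $\rho=e^{p(\chi_j\pm\delta)}$, decreasing $\delta$ if necessary, to obtain the stated bounds. For small $c$, the upper bound with $j=1$ keeps $\mathbf Y$ small on the stated time interval, which closes the induction. The claim about $\mathbf W_2\mathbf W_1$ follows from the bound on $e_t$.

**Part 2.** The first three components of $\omega_t^*$ form a periodic orbit $\mathbf z_t=(w_t,\mathbf u_t)$ of the width-one network, with $w_t\ne0$. Since $\mathbf u_{t+1}=\mathbf u_t-w_t\mathbf g_t$, we have $\sum_tw_t\mathbf g_t=\mathbf 0$. Hence the $\mathbf g_t$ span at most $p-1$ dimensions.

The matrix $\mathcal T=\mathbf T_{p-1}\cdots\mathbf T_0$ fixes $\mathbf z_0$. It also fixes every $(0,\mathbf u)$ with $\mathbf u$ orthogonal to all $\mathbf g_t$. Its fixed space thus has dimension at least $d-p+2$.

Let $V$ be the hyperplane spanned by $\mathbf z_0$ and the vectors $(\xi,\varrho,\mathbf y)=(0,\boldsymbol\vartheta_0^{*\top}\mathbf y,\mathbf y)$. By (5), $\mathcal T$ preserves $V$ and induces $\mathcal H$ on $V/\mathbb R\mathbf z_0$. On $\mathbb R^{1+d}/V$ it acts by a scalar close to $\prod_t(1+r_t)\ne1$, so all its fixed vectors lie in $V$. Therefore $\dim\ker(\mathcal H-\mathbf I)\ge d-p+1$, and at most $p-2$ rates are nonzero.

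**Part 3.** If $p=2$, the two nonzero gradients are parallel. Rotate the input coordinates slightly so that both are multiples of $\mathbf e_1$. On the cycle we then have $\mathbf g_\perp=\mathbf j=\boldsymbol\vartheta=\mathbf 0$ and $\mathbf H=\mathbf I$. Consequently $\omega_t^*$ is a cycle of $F(\cdot,\mathbf N)$ for every $\mathbf N$, and

$$F(\omega_t,\mathbf N)-F(\omega_t,\mathbf 0)=O(\|\mathbf N\|e_t).$$

So $e_t$ decays geometrically while $\mathbf N$ is small. By (6), $\mathbf Y_{t+1}=(\mathbf I+O(e_t))\mathbf Y_t$. Induction gives $\mathbf Y_t=\alpha(\mathbf I+O(\delta_0))$ for all $t$. Choose $\delta_0$ small in terms of $\gamma$, and use Lemma 1 before time $t_\alpha$. □

### A.3 The Rates to Second Order

Given a cycle stable for $\mathbf\Lambda$ and a vector $\mathbf b\in\mathbb R^{d-1}$, an *$\varepsilon$-instance* is any instance at distance less than $\varepsilon^2$ from

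$$\mathbf S_\varepsilon=\begin{bmatrix}1&\varepsilon\mathbf b^\top\mathbf\Lambda\\ \varepsilon\mathbf\Lambda\mathbf b&\mathbf\Lambda\end{bmatrix},\qquad \mathbf m_\varepsilon=a\,\mathbf S_\varepsilon^{-1}\mathbf e_1.$$

These will be the open sets in Theorems 2 and 3. For fixed $\mathbf N\succeq0$, consider the following periodic linear system in $(\boldsymbol\zeta,\boldsymbol\beta)$ along the cycle:

$$\begin{aligned}\mathbf h&=\mathbf\Lambda(x\boldsymbol\zeta-\tfrac12\mathbf N\boldsymbol\beta),&\tilde{\boldsymbol\zeta}&=\boldsymbol\zeta-x\mathbf h+(x'-x)\mathbf b,\\ \boldsymbol\zeta'&=\tilde{\boldsymbol\zeta}-\mathbf N\mathbf h/(2x'),&\boldsymbol\beta'&=(1+r)\boldsymbol\beta+\mathbf h.\end{aligned} \tag{7}$$

Call $\mathbf N$ *admissible* if the homogeneous period map has spectral radius below one. By (2), $\mathbf N=\mathbf 0$ is admissible. Summing over one period of the unique periodic solution, define

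$$\mathbf K(\mathbf N)=\frac12\sum\Big[\mathbf h\boldsymbol\beta^\top+\Big(\frac{\tilde{\boldsymbol\zeta}}{x'}-\mathbf b\Big)\mathbf h^\top\Big],\qquad \mathbf J(\mathbf N)=\sum\frac{\mathbf h\mathbf h^\top}{4x'^2}.$$

**Lemma 2.** *For small $\varepsilon$, uniformly over $\varepsilon$-instances and over $\mathbf N$ in a compact admissible set, $F(\cdot,\mathbf N)$ has an attracting cycle that depends smoothly on $\mathbf N$. Along it, $\mathbf H_t=\mathbf I+O(\varepsilon^2)$ and*

$$\mathbf H_{p-1}\cdots\mathbf H_0=\mathbf I+\varepsilon^2\mathbf K(\mathbf N)+O(\varepsilon^3),\qquad \sum_t\mathbf j_t\mathbf j_t^\top=\varepsilon^2\mathbf J(\mathbf N)+O(\varepsilon^3). \tag{8}$$

*These estimates remain valid if each state $\omega_t$ and the matrix $\mathbf N$ are perturbed by $O(\varepsilon^2)$.*

*Proof.* Substitute $\mathbf y=\varepsilon(\boldsymbol\zeta-x\mathbf b)$ and $\boldsymbol\vartheta=-\varepsilon\boldsymbol\beta/2$ into (5). Up to $O(\varepsilon^2)$,

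$$\mathbf g_\perp=\varepsilon\mathbf h,\qquad \mathbf j=\frac{\varepsilon\mathbf h}{2x'},\qquad \tilde{\mathbf y}=\varepsilon(\tilde{\boldsymbol\zeta}-x'\mathbf b),$$

and the equations for $\mathbf y'$ and $\boldsymbol\vartheta'$ become (7). At $\varepsilon=0$, the $(\xi,\varrho)$ block of the linearization decouples and has the first two multipliers in (2). The implicit function theorem therefore gives the cycle. Substitution in the definitions of $\mathbf H$ and $\mathbf j$ gives (8).

Both $\mathbf H-\mathbf I$ and $\mathbf j\mathbf j^\top$ are sums of products of two $O(\varepsilon)$ factors. Perturbing those factors by $O(\varepsilon^2)$ changes them by $O(\varepsilon^3)$. □

For $\mathbf N=\mathbf 0$ the formula simplifies. Put $\boldsymbol\theta=\boldsymbol\zeta/x-\mathbf b$. Then (7) gives $\mathbf h=\boldsymbol\theta-\boldsymbol\theta'+r\boldsymbol\theta'$. Summation by parts yields $\sum\mathbf h\boldsymbol\beta^\top=\sum\boldsymbol\theta'(\boldsymbol\beta'-\boldsymbol\beta+r\boldsymbol\beta)^\top$. Since $r\boldsymbol\beta+\mathbf h=\boldsymbol\beta'-\boldsymbol\beta$, and the term containing $\mathbf b$ telescopes,

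$$\mathbf K(\mathbf 0)=\sum_{s=1}^p\frac{\boldsymbol\zeta_s}{x_s}(\boldsymbol\beta_s-\boldsymbol\beta_{s-1})^\top. \tag{9}$$

### A.4 Proof of Theorem 2

**Step 1: a stable cycle of period $p$.** For $a\ge1$, the function $\psi_0^{p-1}-\varphi$ is strictly increasing on $[x_c,v]$ and negative at $x_c$. Its value at $v$ is $\psi_0^{p-2}(x_c)-\varphi(v)$. This is negative at $A=2$, where $\varphi(v)=\frac{88}{81}x_c$. It is positive when $A^2\ge27/4$, where $\varphi(v)\le0$. Let $a_p$ be the largest parameter at which it vanishes.

For every $a>a_p$, the function has a unique zero $x_p\in(x_c,v)$, analytic in $a$. The points $x_s=\psi_0^{p-s}(x_p)$ form a cycle $0<x_1<\dots<x_p$. As $a\downarrow a_p$, it tends to a cycle consisting of $x_c$, $v$, and points of $(0,x_c)$. At $a_p$ we have $2<A<2.6$ and $1<v^2<A$.

This limiting cycle is stable for $\mathbf\Lambda=\mathbf I$. The first product in (2) vanishes. The third has modulus at most $(1-A/3)(v^2-1)<1$. For the second, we distinguish two cases.

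- If $A\ge9/4$, the factors at $x_c$ and $v$ lie in $(0,\frac12]$ and $(0,2)$. The other factors lie in $(-1,1)$.
- If $A<9/4$, then $0<r_t^2<2$. Since $\prod_t(1-r_t)=1$, the product equals $\prod_t(1-r_t^2)$, whose modulus is below one.

Stability persists for $a$ slightly above $a_p$ and $\mathbf\Lambda$ near $\mathbf I$.

**Step 2: nonvanishing minors.** For scalar $\lambda$, let $\zeta(\lambda),\beta(\lambda)$ be the periodic solutions of

$$\zeta'=(1-\lambda x^2)\zeta+x'-x,\qquad \beta'=(1+r)\beta+\lambda x\zeta. \tag{10}$$

By (9), $\mathbf K(\mathbf 0)_{ij}=b_ib_j\,k(\lambda_i,\lambda_j)$, where

$$k(\lambda,\tilde\lambda)=\sum_s\frac{\zeta_s(\lambda)}{x_s}\big(\beta_s(\tilde\lambda)-\beta_{s-1}(\tilde\lambda)\big).$$

The minor $D_q=\det[k(\lambda_i,\lambda_j)]_{i,j\le q}$ is a quotient of analytic functions on $(a_p,\infty)\times\mathbb R^q$. We claim that it is not identically zero for $q\le p-2$. It suffices to show this for large $A$, where the cycle need not be stable.

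As $A\to\infty$, we have $x_p<\sqrt A$ and $x_{p-1}\le3x_p/(2A)\to0$. Hence $x_{s+1}/x_s\sim A$ and $1+r_s\sim-A$ for $s<p$. Also $1+r_p=2-x_1/x_p\to2$.

Fix $t\le p-2$ and put $P(\lambda)=\prod_s(1-\lambda x_s^2)-1$. After division by $\prod_{s>t}(-x_s^2/x_t^2)$, the polynomial $P(z/x_t^2)$ converges to $z^{p-t}(1-z)$. So $P$ has a simple root $\lambda^{(t)}\sim x_t^{-2}$. Solving (10) gives

$$\zeta_1(\lambda)=-\frac{1}{P(\lambda)}\sum_{s=1}^p(x_{s+1}-x_s)\ell_s,\qquad \ell_s=\prod_{s<i\le p}(1-\lambda x_i^2).$$

At $\lambda^{(t)}$, the identity $P=0$ gives $\ell_s\to1$ for $s<t$. For $t\le s<p$, the ratio $|\ell_s/\ell_{s+1}|$ is at least of order $A^2$, while successive increments of $x$ grow by at most $O(A)$. The term $s=t$ therefore dominates the sum, and $\zeta$ has a pole at $\lambda^{(t)}$.

Its residue is a nonzero multiple of the periodic solution $\zeta^t$ of $\zeta'=(1-\lambda^{(t)}x^2)\zeta$ with $\zeta_1^t=1$. Iterating forward from $s=1$ and backward from $s=p+1$ gives

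$$\zeta_s^t\to1\quad(s\le t),\qquad \zeta_s^t=O(x_t^2/x_p^2)\quad(t<s\le p).$$

Put $h_s^t=x_t\lambda^{(t)}x_s\zeta_s^t$. Then $h_s^t\to\delta_{st}$ and $h_p^t=O(A^{-2})$. The residue of $\beta$ is a nonzero multiple of the periodic solution of $\beta_s^t=(\beta_{s+1}^t-h_s^t)/(1+r_s)$. This recursion gives $\beta^t=O(1/A)$, and then

$$A\beta_s^t\to\delta_{st}\quad(1\le s<p),\qquad A\beta_0^t=A\beta_p^t\to\tfrac12\delta_{1t}.$$

The span of $\zeta^1,\dots,\zeta^q$ is a graph of bounded slope over the first $q$ coordinates. Dividing coordinate $s$ by $x_s$ makes this slope tend to zero. Hence, after invertible row operations, the matrix

$$\Big[A\sum_s\frac{\zeta_s^i}{x_s}(\beta_s^t-\beta_{s-1}^t)\Big]_{i,t\le q}$$

converges to a triangular matrix with diagonal $(\frac12,1,\dots,1)$. It is therefore nonsingular for large $A$. Up to a nonzero factor, its determinant is the limit of $D_q\prod_{i\le q}(\lambda_i-\lambda^{(i)})^2$ as $\lambda_i\to\lambda^{(i)}$. This proves the claim.

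**Step 3: choosing the instance.** Let $q=\min\{p-2,d-1\}$. By analyticity, we can choose $a$ slightly above $a_p$ and $\mathbf\Lambda$ near $\mathbf I$ so that $D_1,\dots,D_q\neq0$. Following the scaling argument of Fisher and Fuller [17], take $b_i=\delta^i$ for $i\le q$ and $b_i=0$ otherwise.

As $\delta\to0$, the $i$-th elementary symmetric function of the eigenvalues of $\mathbf K(\mathbf 0)$ is asymptotic to $b_1^2\cdots b_i^2D_i$ for $i\le q$. So there are $q$ eigenvalues asymptotic to $b_i^2D_i/D_{i-1}$, where $D_0=1$. They are nonzero, and they are real because their moduli are distinct.

Fix such a $\delta$. By (8), every $\varepsilon$-instance with $\varepsilon$ small has at least $q$ nonzero rates. By Theorem 1 it has no more. □

### A.5 Cycles with Prescribed Overshoots

In this section and the next, $\mathbf b=\mathbf 1$ is the all-ones vector.

**Lemma 3.** *There is a diagonal $\mathbf\Lambda$, arbitrarily close to $\mathbf I$, with the following property. For every invertible diagonal $\mathbf Q_0$ there are a matrix $\mathbf Q$ arbitrarily close to $\mathbf Q_0$, a matrix $\mathbf P\succ0$, a sequence of cycles stable for $\mathbf\Lambda$, and numbers $\kappa_n\to\infty$ such that the following holds for every $R$. For large $n$, every $\mathbf N\succeq0$ with $\kappa_n\|\mathbf N\|\le R$ is admissible, and uniformly over these $\mathbf N$,*

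$$\mathbf K(\mathbf N)/\kappa_n\to\mathbf Q,\qquad \mathbf J(\mathbf N)/\kappa_n^2\to\mathbf P.$$

*Proof.* **Step 1: the base parameter.** The analytic function $\varphi(v)+x_*$ of $a$ is positive at $a=1$ and negative at $a=2$. Let $a_0\in(1,2)$ be a zero at which it changes sign. Near $a_0$ we have $\varphi(v)<-x_c$. Thus $A^2>27/4$, and $\psi_+$ maps $[-x_c,v)$ into $(x_c,v)$.

The squares of the points of a positive two-cycle solve $u^2-Au+1=0$. The smaller root is below $A/3$ when $A^2>9/2$. So the decreasing map $\psi_+$ has no two-cycle in $[x_c,v]$, and its iterates converge to $x_*$. Its derivative there has modulus $1/(2a-1)<1$. The convergence is therefore geometric, uniformly for $a$ near $a_0$. The same holds for $\psi_-$ and $-x_*$. Finally,

$$A^n\psi_0^n(x)=x\prod_{i=1}^n\big(1-\psi_0^i(x)^2/A\big)^{-1} \tag{11}$$

converges uniformly, because $|\psi_0(x)|\le3|x|/(2A)$.

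**Step 2: available directions.** In this step $a=a_0$. Given a backward orbit $x_0,x_{-1},\dots$ converging geometrically to $\pm x_*$, and $\lambda$ near $1$, the bounded solution of the first equation in (10) has the value

$$\zeta_0(\lambda)=\sum_{k\ge1}(x_{1-k}-x_{-k})\prod_{i=1}^{k-1}(1-\lambda x_{-i}^2).$$

Let $G(\lambda)$ be this value for the backward orbit $x_*,\psi_0(x_*),\psi_-\psi_0(x_*),\psi_-^2\psi_0(x_*),\dots$. It is analytic on the disc $|1-a\lambda|<2a-1$, which contains $0$ and $1$. Since $G(0)=2x_*$, its zeros are isolated.

Put $z_\ell=\psi_+^\ell(0)$, so that $z_1=\sqrt A$ and $z_\ell\to x_*$. Choose the $\lambda_i$ near $1$ so that:

- $G(\lambda_i)\ne0$, and $\lambda_iz_\ell^2\ne1$ for all $\ell$;
- the numbers $\rho_i=|1-a\lambda_i|$ lie in $(0,1)$;
- the numbers $\rho_i$ and $\rho_i\rho_j$ $(i\le j)$ are all distinct.

Almost every choice near $1$ qualifies.

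Let $\boldsymbol\zeta^{(\ell)}$ be the vector $(\zeta_0(\lambda_i))_i$ for the backward orbit $z_1,\dots,z_\ell,\psi_0(z_\ell),\psi_-\psi_0(z_\ell),\psi_-^2\psi_0(z_\ell),\dots$. Let $\boldsymbol\zeta^{(\infty)}$ be the corresponding vector for $z_1,z_2,\dots$. At the point $z_\ell$, the two solutions tend to $G(\lambda_i)$ and $0$ as $\ell\to\infty$. From there on, their difference solves the homogeneous equation. Hence

$$\zeta_i^{(\ell)}-\zeta_i^{(\infty)}=(1-a\lambda_i)^\ell(C_i+o(1)),\qquad C_i\ne0.$$

The monomials of degree at most two in these differences have distinct exponential rates. So no nonzero polynomial of degree at most two vanishes at every $\boldsymbol\zeta^{(\ell)}$.

Define

$$\mathbf R(\boldsymbol\zeta)=\big((\mathbf I-A\mathbf\Lambda)\boldsymbol\zeta-\sqrt A\,\mathbf 1\big)(\mathbf\Lambda\boldsymbol\zeta)^\top.$$

A linear functional that annihilates every $\mathbf R(\boldsymbol\zeta^{(\ell)})$ therefore annihilates every $\mathbf R(\boldsymbol\zeta)$. The matrices $\mathbf R(\mathbf e_i)+\mathbf R(-\mathbf e_i)=2\lambda_i(1-A\lambda_i)\mathbf e_i\mathbf e_i^\top$ span the diagonal matrices. Thus $\mathbf Q_0$ is a finite linear combination of the $\mathbf R(\boldsymbol\zeta^{(\ell)})$. Approximating its coefficients by rationals, and allowing repetitions, we obtain

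$$\sum_{i=1}^I\epsilon_i\mathbf R(\boldsymbol\zeta^{(\ell_i)})=q\,\mathbf Q,\qquad \epsilon_i=\pm1,\quad q>0, \tag{12}$$

with $\mathbf Q$ invertible and as close to $\mathbf Q_0$ as desired. Invertibility forces the vectors $\mathbf\Lambda\boldsymbol\zeta^{(\ell_i)}$ to span $\mathbb R^{d-1}$.

**Step 3: closing the orbit.** Label a point by $-$, $0$ or $+$ according to its branch. Set $s_{I+1}=+1$ and $s_i=-\epsilon_is_{i+1}$. Consider the forward itinerary

$$(+)^n\,0\ \ B_1\cdots B_I\ \ (-)^n,\qquad B_i=(-s_i)^n\,0\,(s_i)^{\ell_i}\,0^n,$$

where exponents denote repetition. Apply the corresponding inverse branches to $-x_c$, reading from right to left. Step 1 shows that this is possible for all $a$ near $a_0$. We obtain an orbit segment that is followed by $-x_c$ and avoids zero and the critical points.

Its initial point is continuous in $a$ and tends uniformly to $x_*$ as $n\to\infty$. The function $\varphi^2(-x_c)-x_*$ changes sign at $a_0$. By the intermediate value theorem, there are parameters $a^{(n)}\to a_0$ at which the initial point equals $\varphi^2(-x_c)$. Appending $-x_c$ and $-v$ then closes a cycle of period $O(n)$. Below, $A=1+a^{(n)}$.

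This cycle consists of a bounded number of runs of length $n$ and a bounded number of other points. Within a run, the distance to the associated fixed point decreases geometrically backward in time. It follows that:

- $\sum_t|x_{t+1}-x_t|=O(1)$.
- Products of $1+r_t$, and of $1-\lambda_ix_t^2$, over any part of a period are bounded.
- Over a full period both products are exponentially small in $n$. The first contracts in runs near $0$, because $|1-a|<1$. The second contracts in runs near $\pm x_*$.

The cycle contains a critical point, so it is stable for large $n$.

Call the step into a run $0^n$ an *entry step*. By (11), at the entry step of $B_i$,

$$x\to s_i\sqrt{1+a_0},\qquad A^nx'\to-s_{i+1}C_*,$$

for a common constant $C_*>0$. At all other steps $x/x'$ is bounded. At every step $1/|x'|=O(A^n)$.

**Step 4: the linear system.** Suppose $\|\mathbf N\|=O(A^{-n})$. In (7), delete all terms containing $\mathbf N$, except the term $-x\mathbf N\mathbf\Lambda\boldsymbol\zeta/(2x')$ at entry steps. The retained term has a bounded coefficient. The deleted terms have coefficients $O(A^{-n})$.

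The resulting system is block triangular. Over any part of a period, its transfer matrix has diagonal blocks $O(1)$ and off-diagonal block $O(n)$. Over a full period, the diagonal blocks are exponentially small. Its periodic solution therefore has $\boldsymbol\zeta=O(1)$ and $\boldsymbol\beta=O(n)$. The first run of $B_i$ erases the dependence of $\boldsymbol\zeta$ on earlier times. So $\boldsymbol\zeta\to s_i\boldsymbol\zeta^{(\ell_i)}$ at the entry step of $B_i$.

Restoring the deleted terms changes the transfer matrices and the periodic solution by $n^{O(1)}A^{-n}$. The square of the period map tends to zero, so $\mathbf N$ is admissible.

Away from entry steps, $\mathbf h/x'=O(n)$. These steps contribute only $n^{O(1)}$ to $\mathbf K$ and $\mathbf J$. Put $\kappa_n=qA^{n+1/2}/(2C_*)$. At the entry step of $B_i$,

$$\frac{1}{\kappa_n}\,\frac{\tilde{\boldsymbol\zeta}\mathbf h^\top}{2x'}\to\frac{\epsilon_i}{q}\mathbf R(\boldsymbol\zeta^{(\ell_i)}),\qquad \frac1{\kappa_n^2}\,\frac{\mathbf h\mathbf h^\top}{4x'^2}\to\frac{1}{q^2}(\mathbf\Lambda\boldsymbol\zeta^{(\ell_i)})(\mathbf\Lambda\boldsymbol\zeta^{(\ell_i)})^\top,$$

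and the other terms of $\mathbf K$ are $O(n)$. By (12), the first limits sum to $\mathbf Q$. The second limits sum to a positive definite matrix $\mathbf P$, by the spanning property. □

### A.6 Proof of Theorem 3

**Part 1.** Apply Lemma 3 with $\mathbf Q_0=\operatorname{diag}(\tau_j)$ and $\mathbf N=\mathbf 0$. Fix a large $n$, and then take $\varepsilon$ small. By (8), the numbers $p\chi_j/(\kappa_n\varepsilon^2)$ are as close to $\tau_j$ as desired. If all rates are negative, apply Theorem 1 with $\delta<|\chi_1|$. Its time restriction is then vacuous, which gives the exponential collapse.

**Part 2.** Apply Lemma 3 with $\mathbf Q_0=\mathbf I$. Choose $D$ so that the spectrum of $\mathbf P$ lies in $(2/D,D/2)$, and take $R=4D$. Fix a large $n$ and write $\kappa=\kappa_n$. On the compact admissible set $\mathcal N=\{\mathbf N\succeq0:\kappa\|\mathbf N\|\le4D\}$ we may assume

$$\|\mathbf K(\mathbf N)/\kappa-\mathbf I\|\le\tfrac14,\qquad \tfrac2D\,\mathbf I\preceq\mathbf J(\mathbf N)/\kappa^2\preceq\tfrac D2\,\mathbf I.$$

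Take an $\varepsilon$-instance with $\varepsilon$ small. Let $e$ be the distance from $\omega$ to the corresponding point of the cycle of $F(\cdot,\mathbf N)$, for the current $\mathbf N$. After $t_\alpha$, we have $\mathbf N=O(\alpha^2)$ for any bounded time, while $\omega$ approaches that cycle. So for small $\alpha\in\mathcal A$ we reach $e\le\varepsilon^2$ with $\mathbf N\succ0$ and $\kappa\|\mathbf N\|\le3D$.

*The state follows the cycle.* By compactness, some fixed number of periods of $F(\cdot,\mathbf N)$ contracts distances to the cycle by a factor $1/2$, uniformly over $\mathcal N$ and small $\varepsilon$. If $e\le\varepsilon$, then $\mathbf j=O(\varepsilon)$ and $\mathbf H=\mathbf I+O(\varepsilon^2)$ during these periods. By (6), $\mathbf N$ changes by $O(\varepsilon^2)$. The new distance is thus at most $e/2+O(\varepsilon^2)$. Hence $e=O(\varepsilon^2)$, and (8) applies, for as long as $\mathbf N\in\mathcal N$.

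*The Gram matrix stays bounded and becomes nondegenerate.* Put $\mathbf X=\mathbf N^{-1}$, and let $\mathbf X^+$ be its value one period later. By (6) and (8),

$$\mathbf X^+=\mathbf B^\top\mathbf X\mathbf B+\varepsilon^2\mathbf J(\mathbf N)+O(\varepsilon^3),\qquad \mathbf B=\mathbf I-\varepsilon^2\mathbf K(\mathbf N)+O(\varepsilon^3).$$

The error constants do not depend on $\|\mathbf X\|$. For small $\varepsilon$, it follows that

$$\begin{aligned}\lambda_{\min}(\mathbf X^+)&\ge(1-3\kappa\varepsilon^2)\lambda_{\min}(\mathbf X)+\kappa^2\varepsilon^2/D,\\ \lambda_{\max}(\mathbf X^+)&\le(1-\kappa\varepsilon^2)\lambda_{\max}(\mathbf X)+D\kappa^2\varepsilon^2.\end{aligned}$$

The first inequality preserves $\lambda_{\min}(\mathbf X)\ge\kappa/(3D)$. Thus $\kappa\|\mathbf N\|\le3D$ after every period, and $\mathbf N$ never leaves $\mathcal N$. The weights are therefore bounded, and $\mathbf W_2\mathbf W_1$ stays close to the cycle forever.

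The second inequality gives $\limsup\lambda_{\max}(\mathbf X)\le D\kappa$ along full periods. At intermediate times, (6) gives the bound $2D\kappa$. Since $\mathbf W_1^\top$ is a near-identity matrix times $\operatorname{diag}(x_t,\mathbf Y)$,

$$\liminf_{t\to\infty}\sigma_d(\mathbf W_1(t))\ge\tfrac12\min\Big\{\min_t|x_t|,\ (2D\kappa)^{-1/2}\Big\}.$$

The right side is positive and does not depend on $\alpha$. □
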